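# Safe Transfer for Linear Regression: the Cost of Keeping a Single Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of transfer in linear regression depends on the input at which one predicts, so Obst et al. (2021) decide separately at each input whether to use the source. We ask whether one fitted coefficient vector could do the same job. Call a predictor safe if, at every input and for every pair of tasks, its estimation error is at most $1+\epsilon$ times that of target-only least squares. A safe input-by-input rule keeps a fixed share of the gain in every dimension $D$. A safe coefficient vector cannot: the sum of the fourth powers of the positive eigenvalues of its normalized gain matrix is bounded independently of $D$. This follows from a Cramér–Rao inequality in the Schatten 4-norm, with sharp constant $e$. We then find the best average gain of a safe coefficient vector for general designs, with its exact asymptotic constant and an explicit optimal estimator. For balanced designs and identical tasks it is asymptotically $2e^{1/4}\sqrt{\epsilon r}\,D^{-1/4}$, where $r$ is the relative gain of pooling.

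**Keywords:** Linear regression · Negative transfer · Fine-tuning · Cramér–Rao inequality · Matrix risk

## 1 Introduction

A forecaster has a small target sample and a larger sample from a related source. Borrowing from the source may help at some inputs and hurt at others. Obst et al. (2021) make this precise for fine-tuning in the linear model, where the gain at an input $x$ after $k$ gradient steps is a quadratic form $x^\top H_kx$. They consider two ways to avoid negative transfer. One is to choose $k$ with $H_k\succeq0$, which would give one model suited to all inputs but involves unknown parameters. The other, which they adopt, is to run a test at each $x$. The resulting predictor is no longer linear in $x$ and cannot be handed over as a list of coefficients. We ask whether this is avoidable: **can a single coefficient vector protect every input and still gain as much as a rule that decides input by input?**

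Related work on transfer mostly averages the error over inputs. Chen, Owen and Shi (2015) obtain Stein-type domination from a source sample. Cherkaoui et al. (2025) accept or reject source samples using the gain on a validation set, and Liu et al. (2026) characterize when auxiliary tasks lower the expected test error. For one scalar estimand, the trade-off between gain and worst-case harm goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1984), and is developed further by Armstrong, Kline and Sun (2024). Applied at each $x$, these methods do not in general produce a coefficient vector. Efron and Morris (1972) do produce one, but protect only the coordinates of a fixed basis. De Luca and Magnus (2021) study the eigenvalues of the risk matrix of James–Stein and related estimators, and show that domination fails in the matrix order. Whether one estimator can serve several losses is studied in nonparametric models by Bickel and Ritov (2003) and Cai, Low and Zhao (2007). We know of no earlier result giving the optimal gain, or its order in the dimension, when all linear predictions must be protected at once.

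Our impossibility proofs use the change of measure of Brown and Low (1996) and Gaussian mixtures familiar from signal detection (Ingster and Suslina, 2003). The additional ingredient is to draw the test input jointly with the difference between the tasks. The results are as follows.

1. We prove a dimension-free Cramér–Rao inequality in the Schatten 4-norm, with optimal exponent and constant.
2. We deduce that a safe coefficient vector can gain a fixed amount in only a bounded number of directions. Safe input-by-input rules have no such limit.
3. We determine the optimal average gain of a safe coefficient vector, including its constant and its dependence on the distance between the tasks.
4. We attain this optimum in closed form. For orthogonal designs and isotropic inputs, the estimator is fine-tuning for a time that is affine in the usual statistic for testing equality of the tasks.

Section 2 defines safety and separates the two kinds of predictor. Section 3 gives the optimal gain, Section 4 interprets it, and Section 5 concludes. All proofs are in the appendix.

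## 2 Safe transfer

For $\nu\in\{S,T\}$ we observe independent vectors $Y_\nu\sim\mathcal N(X_\nu\beta_\nu,\sigma_\nu^2I)$. The designs $X_\nu$ are deterministic, of size $N_\nu\times D$ and of rank $D<N_\nu$. With $\Sigma_\nu=X_\nu^\top X_\nu$, the least squares estimator $\hat\beta_\nu$ has covariance $C_\nu=\sigma_\nu^2\Sigma_\nu^{-1}$. Procedures may use the variances, so our impossibility results also hold when these are unknown.

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector, or of the singular values of a matrix. Thus $\|J\|_\infty$ is the operator norm. We put $\langle J,M\rangle=\operatorname{tr}(J^\top M)$.

For a new target observation $(x,y)$, the gain of a predictor $\hat y(x)$ is
$$\Delta\mathcal R(x)=\mathbb E(y-x^\top\hat\beta_T)^2-\mathbb E(y-\hat y(x))^2 .$$
The predictor is **$\epsilon$-safe** if
$$\Delta\mathcal R(x)\ge-\epsilon\,x^\top C_Tx\qquad\text{for all }x,\beta_S,\beta_T. \tag{1}$$
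We take $\epsilon>0$, since admissibility of $x^\top\hat\beta_T$ rules out any gain when $\epsilon=0$. The predictor is a **single model** if $\hat y(x)=x^\top\hat\beta$, where $\hat\beta$ is any measurable function of the two samples.

To measure benefits, draw $x$ independently of the data, with second-moment matrix $\Sigma_x\succ0$. The **relative gain** is
$$\mathcal G=\frac{\mathbb E_x\,\Delta\mathcal R(x)}{\mathbb E_x\,x^\top C_Tx}.$$

### 2.1 Deciding input by input

Consider $W\hat\beta_S+(I-W)\hat\beta_T$, where $W$ is deterministic and $x^\top WC_Tx\ge0$ for all $x$. Call its gain $\Delta\mathcal R_W(x)$. This class includes pooling and fine-tuning, for which $W=(I-\alpha\Sigma_T)^k$ with $0<\alpha\le1/\lambda_{\max}(\Sigma_T)$.

Let $\hat\sigma_T^2$ be the usual unbiased variance estimator, and set
$$d=x^\top W(\hat\beta_T-\hat\beta_S),\qquad \tau=\big(\epsilon\,\hat\sigma_T^2\,x^\top\Sigma_T^{-1}x\big)^{1/2}.$$
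Our benchmark is the limited translation rule of Efron and Morris (1971), applied at each input. Below, $\mathsf t$ is a Student variable with $N_T-D$ degrees of freedom.

**Proposition 1.** *The predictor $\hat y(x)=x^\top\hat\beta_T-\max\{-\tau,\min(d,\tau)\}$ is $\epsilon$-safe. If $\beta_S=\beta_T$ and $\Delta\mathcal R_W(x)\ge0$, then*
$$\Delta\mathcal R(x)\ge\mathbb P\big(|\mathsf t|\le\sqrt\epsilon/2\big)\,\Delta\mathcal R_W(x).$$

The share of the gain that is kept is thus bounded below by a positive function of $\epsilon$ alone.

### 2.2 Gain of a single model

For a single model, $\Delta\mathcal R(x)=x^\top C_T^{1/2}\,\Gamma\,C_T^{1/2}x$ and $\mathcal G=\operatorname{tr}(Q\Gamma)$, where
$$\Gamma=I-C_T^{-1/2}\,\mathbb E\big[(\hat\beta-\beta_T)(\hat\beta-\beta_T)^\top\big]C_T^{-1/2},\qquad Q=\frac{C_T^{1/2}\Sigma_xC_T^{1/2}}{\operatorname{tr}(\Sigma_xC_T)}.$$
Safety means that $\Gamma\succeq-\epsilon I$ at all parameter values. The following inequality turns this into a restriction on the positive eigenvalues of $\Gamma$.

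**Proposition 2.** *Let $Z\sim\mathcal N(\theta,I_D)$, and let $g:\mathbb R^D\to\mathbb R^D$ satisfy $\mathbb E_\theta[g(Z)g(Z)^\top]\preceq KI$ for every $\theta$. Then the Jacobian $J(\theta)=\mathbb E_\theta[g(Z)(Z-\theta)^\top]$ of $\theta\mapsto\mathbb E_\theta g(Z)$ satisfies*
$$\|J(\theta)\|_4^4\le e\,K^2\qquad\text{for every }\theta. \tag{2}$$
*No smaller constant works in all dimensions, and no dimension-free bound on $\|J(\theta)\|_q$ holds for $q<4$.*

The Cramér–Rao inequality gives only $\|J\|_\infty^2\le K$, and hence $\|J\|_4^4\le DK^2$. Using the hypothesis at other values of $\theta$ replaces $D$ by $e$. From now on, $K=(1+\sqrt{1+\epsilon})^2$.

**Theorem 1.** *For every $\epsilon$-safe single model and every $(\beta_S,\beta_T)$, the eigenvalues $\gamma_i$ of $\Gamma$ satisfy*
$$\sum_{i=1}^D\max(\gamma_i,0)^4\le16\,e\,K^2 .$$
*Consequently $\mathcal G\le2e^{1/4}\sqrt K\,\|Q\|_{4/3}\le2e^{1/4}\sqrt K\,\|Q\|_\infty^{1/4}$.*

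The answer to our question is therefore negative. At most $16eK^2/\gamma^4$ eigenvalues can exceed $\gamma>0$, and the relative gain vanishes as the effective rank $1/\|Q\|_\infty$ grows. This holds for every stopping rule, penalty or shrinkage scheme, even when the tasks happen to coincide and the source sample is arbitrarily large.

## 3 Optimal gain of a single model

### 3.1 Expression of the optimum

Define
$$R=C_T^{1/2}(C_S+C_T)^{-1}C_T^{1/2},\qquad Z=R^{1/2}C_T^{-1/2}(\hat\beta_T-\hat\beta_S)\sim\mathcal N(\theta,I).$$
Then $\|Z\|_2^2$ is the Wald statistic for $\beta_S=\beta_T$. Its noncentrality
$$\|\theta\|_2^2=(\beta_T-\beta_S)^\top(C_S+C_T)^{-1}(\beta_T-\beta_S)$$
measures the distance between the tasks. The pooled estimator $\hat\beta_P=\hat\beta_T-C_T^{1/2}R^{1/2}Z$ has $\Gamma=R$ when $\theta=0$.

We seek the largest gain that can be guaranteed for tasks within distance $\rho\ge0$:
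$$G(\epsilon,\rho)=\sup_{\epsilon\text{-safe single models}}\ \ \inf_{(\beta_S,\beta_T):\,\|\theta\|_2\le\rho}\mathcal G .$$
Safety is still required at every distance. Let $m_1\ge\dots\ge m_D>0$ be the singular values of $QR^{1/2}$, and put
$$\Phi(\rho)=\max_{b\in[0,\infty)^D}\Big(\sum_im_i\sqrt{b_i}\Big)\exp\Big(\frac12-\frac{\|b\|_2^2}4-\frac{\rho^2\|b\|_\infty}2\Big). \tag{3}$$
In particular, $\Phi(0)=e^{1/4}\|m\|_{4/3}$.

**Theorem 2.** *Fix $\epsilon>0$ and $r_0\in(0,1)$, and suppose that $R\succeq r_0I$.*

*(a) In every dimension,*
$$\tfrac18\min(\epsilon,\sqrt{r_0})\,\|m\|_{4/3}\le G(\epsilon,0)\le2e^{1/4}\sqrt K\,\|m\|_{4/3}.$$

*(b) Along any sequence of dimensions, designs, variances, input distributions and radii such that $m_1/\Phi(\rho)\to0$,*
$$G(\epsilon,\rho)=\big(2\sqrt\epsilon+o(1)\big)\,\Phi(\rho).$$

The condition on $R$ says that the source is informative in every direction. It is used only for the lower bounds on $G$. The condition on $m_1$ says that no one direction carries a fixed share of the gain. The matrices $\Sigma_S$, $\Sigma_T$ and $\Sigma_x$ need not commute.

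### 3.2 Choice of the estimator

Write $QR^{1/2}=O_1\operatorname{diag}(m)O_2^\top$ with $O_1,O_2$ orthogonal. For $c>0$ and $B=\operatorname{diag}(b)\succeq0$, define
$$\hat\beta^\star=\hat\beta_T-C_T^{1/2}O_1\,g(O_2^\top Z),\qquad g(z)=c\,\det(I+B)^{1/2}\,e^{-z^\top Bz/2}\,B^{1/2}z. \tag{4}$$

**Proposition 3.** *Let $\eta=\|b\|_\infty$. In every dimension, $\hat\beta^\star$ is $\epsilon$-safe provided that*
$$c^2e^{\|b\|_2^2/2+\eta-1}+2c\sqrt\eta\le\epsilon. \tag{5}$$

The value in Theorem 2(b) is attained by taking $b$ to be the maximizer in (3) and $c$ to give equality in (5). The logarithm of the objective in (3) is concave, so finding $b$ is a convex problem.

## 4 Interpretation with the dimension and the task distance

Call the problem balanced if $\Sigma_S$, $\Sigma_T$ and $\Sigma_x$ are proportional. Then $Q=I/D$ and $R=rI$, where $r$ is the relative gain of pooling identical tasks. For example, $r=N_S/(N_S+N_T)$ when the noise variances and the matrices $\Sigma_\nu/N_\nu$ agree.

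For fixed $r$ and $\epsilon$, with $D\to\infty$ and $\rho=o(D)$, Theorem 2 gives
$$G(\epsilon,\rho)\sim2\sqrt{\epsilon r\eta}\;e^{D\eta^2/4},\qquad\eta=\frac2{\rho^2+\sqrt{\rho^4+4D}}. \tag{6}$$
In comparison, the predictor of Proposition 1 with $W=rI$ satisfies
$$\mathcal G\ge2r\,e^{-\rho^2/(2D)}\,\mathbb P\big(|\mathsf t|\le\sqrt{\epsilon/r}\big)-\epsilon\qquad\text{when }\|\theta\|_2\le\rho. \tag{7}$$
For small $\epsilon$ the probability is of order $\sqrt\epsilon$, and one may always clip with a smaller tolerance than is allowed. So a gain bounded away from zero is available whenever $\rho=O(\sqrt D)$.

| Task distance | Best safe single model | Safe input-by-input rule |
|---|---|---|
| $\rho\ll D^{1/4}$ | $2e^{1/4}\sqrt{\epsilon r}\,D^{-1/4}$ | order $1$ |
| $D^{1/4}\ll\rho=O(\sqrt D)$ | $2\sqrt{\epsilon r}/\rho$ | order $1$ |

Informally, a difference of size $D^{1/4}$ in an unknown direction cannot be detected reliably. A model giving weight $w$ to the source then has bias of order $wD^{1/4}$ at the input aligned with that difference. An input-by-input rule is told which direction matters, and needs to check only that one.

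**Tolerance needed for a fixed gain.** By Theorem 1, a single model with relative gain bounded away from zero needs $\epsilon$ of order at least $\sqrt D$. For identical tasks this order suffices. Take $b_i=\eta=\delta/\sqrt D$ and $c=\sqrt{r/\eta}$ in (4). Then (5) holds with $\epsilon=O(\sqrt D)$, while (10)–(12) below give
$$\mathcal G\ge r\Big(\frac2{1+\eta}-e^{\delta^2/2}\Big)\qquad\text{at }\theta=0.$$
A small fixed $\delta$ recovers any prescribed fraction below one of the pooling gain. The worst-direction risk of the James–Stein estimator is of order $D$ (Efron and Morris, 1972), larger than necessary by a factor of order $\sqrt D$.

**Relation to fine-tuning.** Suppose also that $\Sigma_T\propto I$. Gradient flow on the target loss, started at $\hat\beta_S$, is at $\hat\beta_T-e^{-s}(\hat\beta_T-\hat\beta_S)$ after rescaled time $s$. The estimator (4) is this flow at time
$$s=\frac\eta2\|Z\|_2^2-\frac D2\log(1+\eta)-\log(c\sqrt{r\eta}),$$
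where a negative time means running the flow backwards. This rule is asymptotically optimal among all safe single models.

## 5 Conclusion and future work

Deciding input by input is necessary in high dimension if every input is to be protected and the gain is not to vanish. Theorem 1 limits what one coefficient vector can achieve, and Theorem 2 gives the optimum.

The estimator (4) uses the noise variances, and we have not determined the constant when they are estimated from few residual degrees of freedom. When a few directions dominate, we obtain only the order of $G(\epsilon,0)$. Finally, the inputs used in our impossibility proofs are correlated with $\beta_T-\beta_S$. Requiring safety only on a restricted set of inputs may allow a larger gain.

## Appendix: details of the proofs

### A.1 Proposition 1 and inequality (7)

Fix $x$. Put $v=\operatorname{Var}(d)$ and $a=\operatorname{Cov}(d,x^\top\hat\beta_T)=x^\top WC_Tx\ge0$. If $v=0$, then $d=0$ and there is nothing to prove. Let $d_\tau$ be the clipped value of $d$. Since $\tau$ is independent of $(\hat\beta_S,\hat\beta_T)$, Gaussian integration by parts gives
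$$\Delta\mathcal R(x)=2a\,\mathbb P(|d|\le\tau)-\mathbb E\,d_\tau^2. \tag{8}$$
Safety follows from $\mathbb E\,d_\tau^2\le\mathbb E\,\tau^2=\epsilon\,x^\top C_Tx$.

If $\beta_S=\beta_T$, then $\mathbb E\,d_\tau^2\le\mathbb E[d\,d_\tau]=v\,\mathbb P(|d|\le\tau)$ and $\Delta\mathcal R_W(x)=2a-v$. Hence $\Delta\mathcal R(x)\ge\mathbb P(|d|\le\tau)\,\Delta\mathcal R_W(x)$. When $v\le2a$, the Cauchy–Schwarz bound $a^2\le v\,x^\top C_Tx$ gives $v\le4x^\top C_Tx$. Therefore $\mathbb P(|d|\le\tau)\ge\mathbb P(|\mathsf t|\le\sqrt\epsilon/2)$.

For (7), put $\tilde x=C_T^{1/2}x$. Here $a=v=r\|\tilde x\|_2^2$, and $d/\sqrt v$ has mean $\mu_x=\tilde x^\top\theta/\|\tilde x\|_2$. Shifting a standard normal variable by $\mu_x$ multiplies the probability of a symmetric interval by at least $e^{-\mu_x^2/2}$. So (8) gives
$$\Delta\mathcal R(x)\ge\|\tilde x\|_2^2\Big(2re^{-\mu_x^2/2}\,\mathbb P\big(|\mathsf t|\le\sqrt{\epsilon/r}\big)-\epsilon\Big).$$
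Under the input law reweighted by $\|\tilde x\|_2^2$, the mean of $\mu_x^2$ is $\theta^\top Q\theta\le\rho^2/D$. Jensen's inequality concludes. ∎

### A.2 Proposition 2

By translation, take $\theta=0$. After separate orthogonal transformations of $Z$ and $g$, we may assume that $J(0)=\operatorname{diag}(j_i)\ne0$ with $j_i\ge0$. Put $t_i=j_i^2/\lambda$, where $\lambda\ge\max_ij_i^2$ is chosen so that
$$\sum_i\frac{t_i^2}{1+t_i-t_i^2}=1. \tag{9}$$
This is possible because the sum is continuous in $\lambda$, is at least $1$ at $\lambda=\max_ij_i^2$, and tends to $0$. Define
$$v_i=\frac{t_i}{1+t_i},\qquad d_i=\frac{t_i(1+2t_i)}{(1+t_i)^2}<1,\qquad u_i=\frac{v_i}{1-d_i}.$$
Equation (9) says that $\sum_iu_iv_i=\sum_iu_i^2(1-d_i)=1$.

Draw $\zeta\sim\mathcal N(0,I)$, set $\theta_i=\sqrt{t_i}\,\zeta_i$ and $x_i=u_i\zeta_i$, and then draw $Z\sim\mathcal N(\theta,I)$. Given $Z$, the $x_i$ are independent, with means $\bar x_i=u_i\sqrt{t_i}Z_i/(1+t_i)$ and variances $u_i^2/(1+t_i)$. Hence
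$$K\|u\|_2^2\ge\mathbb E(x^\top g)^2=\mathbb E(\bar x^\top g)^2+\sum_i\frac{u_i^2}{1+t_i}\,\mathbb E\,g_i^2 .$$

Let $f_1$ be the marginal density of $Z$ and $f_0$ the standard normal density. The function $f_0^2/f_1$ is $\Delta=\prod_i(1+t_i)/\sqrt{1+2t_i}$ times a centered Gaussian density with variances $(1+t_i)/(1+2t_i)$. Cauchy–Schwarz gives
$$\lambda=\lambda\Big(\sum_iu_iv_i\Big)^2=\big(\mathbb E_0\,\bar x^\top g\big)^2\le\Delta\,\mathbb E(\bar x^\top g)^2,$$
$$\lambda t_i=(\mathbb E_0\,Z_ig_i)^2\le\Delta\,\frac{1+t_i}{1+2t_i}\,\mathbb E\,g_i^2 .$$
Combining these, $K\Delta\|u\|_2^2\ge\lambda\big(1+\sum_iu_i^2d_i\big)=\lambda\|u\|_2^2$. Thus $\lambda\le K\Delta$.

Now $\Delta^2=\prod_i\big(1+t_i^2/(1+2t_i)\big)$, and $y\le e^{y-1}$ for all $y$. Therefore
$$\sum_ij_i^4=\lambda^2\sum_it_i^2\le K^2\exp\Big(\sum_i\Big[\frac{t_i^2}{1+2t_i}+t_i^2\Big]-1\Big).$$
Since $(1+t)(1+t-t^2)=1+2t-t^3\le1+2t$, each bracket is at most $2t_i^2/(1+t_i-t_i^2)$. By (9) the exponent is at most $1$, which proves (2). Sharpness is shown in A.4. ∎

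### A.3 Theorem 1

Put $g_0=C_T^{-1/2}(\hat\beta_T-\hat\beta)$. Safety and the triangle inequality in $L^2$ give $\mathbb E[g_0g_0^\top]\preceq KI$ at all parameter values.

Fix $\beta_S$. The source sample and the target residuals are independent of $\hat\beta_T$, and their laws do not involve $\beta_T$. So $\mathbb E[g_0\mid\hat\beta_T]$ is a fixed function of the Gaussian vector $C_T^{-1/2}\hat\beta_T$. By Jensen's inequality, Proposition 2 applies to it. With $J$ the corresponding Jacobian,
$$\Gamma=J+J^\top-\mathbb E[g_0g_0^\top]\preceq J+J^\top .$$
Monotonicity of eigenvalues gives $\sum_i\max(\gamma_i,0)^4\le\|J+J^\top\|_4^4\le16eK^2$. The bounds on $\mathcal G$ follow from Hölder's inequality and $\operatorname{tr}Q=1$. ∎

### A.4 Canonical coordinates and Proposition 3

Multiply coefficient vectors by $O_1^\top C_T^{-1/2}$, and multiply $Z$ and $\theta$ by $O_2^\top$. Transform $x$, $\Gamma$ and $Q$ accordingly, keeping the same names. With $L=O_1^\top R^{1/2}O_2$ and $M=\operatorname{diag}(m)$, we have
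$$\|L\|_\infty\le1,\qquad QL=M,\qquad\hat\beta_T-\beta_T=L(Z-\theta)+\xi .$$
Here $\xi=\hat\beta_P-\mathbb E\hat\beta_P$ is independent of $Z$ and has covariance $I-LL^\top$. For any estimator $\hat\beta_T-g(Z)$ with finite second moments,
$$\Gamma=J(\theta)L^\top+LJ(\theta)^\top-\mathbb E_\theta[gg^\top],\qquad\mathcal G=2\langle J(\theta),M\rangle-\operatorname{tr}\big(Q\,\mathbb E_\theta[gg^\top]\big). \tag{10}$$

Take $g$ from (4), and set $w=B^{1/2}(I+B)^{-1/2}\theta$ and $\tilde w=B^{1/2}(I+2B)^{-1/2}\theta$. Completing squares gives $\mathbb E_\theta g=c\,e^{-\|w\|_2^2/2}(I+B)^{-1/2}w$, and
$$J(\theta)=c\,e^{-\|w\|_2^2/2}(I+B)^{-1/2}(I-ww^\top)B^{1/2}(I+B)^{-1/2}, \tag{11}$$
$$\mathbb E_\theta[gg^\top]=c^2\Delta_b\,e^{-\|\tilde w\|_2^2}(I+2B)^{-1/2}(\tilde w\tilde w^\top+B)(I+2B)^{-1/2}, \tag{12}$$
where $\Delta_b=\prod_i(1+b_i)/\sqrt{1+2b_i}\le e^{\|b\|_2^2/2}$.

For $y\ge0$ we have $e^{-y/2}\max(1,y-1)\le1$ and $e^{-y}(y+\eta)\le e^{\eta-1}$. Hence
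$$\|J(\theta)\|_\infty\le c\sqrt\eta,\qquad\|\mathbb E_\theta[gg^\top]\|_\infty\le c^2e^{\|b\|_2^2/2+\eta-1}.$$
Together with (10), this proves Proposition 3.

For sharpness in Proposition 2, take $c=1$ and $b_i=\eta=D^{-1/2}$. Its hypothesis holds with constant $e^{\eta-1/2}\to e^{-1/2}$, whereas $\|J(0)\|_q=D^{1/q-1/4}/(1+\eta)$. This tends to $1$ for $q=4$ and to infinity for $q<4$. ∎

### A.5 The maximizer in (3)

The logarithm of the objective is strictly concave and tends to $-\infty$ at infinity. Its unique maximizer $b$ has positive coordinates, because the square root has infinite slope at zero. Put
$$\Lambda=\sum_im_i\sqrt{b_i},\qquad\eta=\|b\|_\infty,\qquad\kappa=m_1/\Lambda .$$
The first-order condition provides a vector $p\ge0$, supported on $\{i:b_i=\eta\}$ and with $\sum_ip_i=\rho^2$, such that
$$m_i=\Lambda\,t_i\sqrt{b_i},\qquad t_i:=b_i+p_i. \tag{13}$$
Multiplying by $\sqrt{b_i}$ and summing gives
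$$\sum_ib_it_i=\|b\|_2^2+\rho^2\eta=1,\qquad\text{hence}\qquad\Phi(\rho)=\Lambda\,e^{\|b\|_2^2/4}. \tag{14}$$
For $\rho=0$ this yields $\|b\|_2=1$ and $\Lambda=\|m\|_{4/3}$. In the balanced case $m_i=\sqrt r/D$ and all $b_i$ equal $\eta$, so $D\eta^2+\rho^2\eta=1$. This gives the expression in (6).

Set $u_i=\sqrt{b_it_i}$, so that $\|u\|_2=1$. Under the hypothesis of Theorem 2(b), equations (13) and (14) imply
$$\kappa\to0,\qquad\eta\le\kappa^{2/3}\to0,\qquad\|u\|_\infty^2\le\kappa\sqrt\eta\to0. \tag{15}$$

### A.6 Theorem 2: lower bounds on $G$

Use (4) with the maximizer $b$. If $\|\theta\|_2\le\rho$, then $\|\tilde w\|_2^2\le\|w\|_2^2\le\eta\rho^2\le1$. By (11),
$$\langle J(\theta),M\rangle=c\,e^{-\|w\|_2^2/2}\sum_i\frac{m_i\sqrt{b_i}}{1+b_i}(1-w_i^2),$$
and every term is nonnegative. Also $Q=ML^{-1}$, so $\|Q\|_\infty\le m_1/\sqrt{r_0}$ and $Q_{ii}\le m_i/\sqrt{r_0}$. Equations (10) and (12) therefore give
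$$\frac{\mathcal G}\Lambda\ge\frac{2c\,e^{-\eta\rho^2/2}}{1+\eta}(1-\kappa\eta\rho^2)-c^2\sqrt{e/r_0}\,\big(\kappa\eta\rho^2+\sqrt\eta\big). \tag{16}$$

For (a), take $\rho=0$ and $c=\min(\epsilon,\sqrt{r_0})/4$. Since $\eta\le1$, condition (5) holds and the right side of (16) is at least $c/2$.

For (b), take equality in (5). By (15), $c=\sqrt\epsilon\,e^{1/2-\|b\|_2^2/4}+o(1)$. By (14), the right side of (16) is $2\sqrt\epsilon\,e^{\|b\|_2^2/4}+o(1)$, as required. ∎

### A.7 Theorem 2: upper bounds on $G$

**Step 1: reduction to functions of $Z$.** This is a Hunt–Stein averaging argument. Let $\hat\beta=\hat\beta_T-g_0$ be $\epsilon$-safe. Parametrize the model by $\theta$ and $\beta_P=\mathbb E\hat\beta_P$, which vary freely, and draw $\beta_P\sim\mathcal N(0,n^2I)$.

Then $\hat\beta_P$ and the residuals are independent of $Z$, with a law that does not involve $\theta$. So $g(Z)=\mathbb E[g_0\mid Z]$ is a fixed function, and $\mathbb E_\theta[gg^\top]\preceq\mathbb E[g_0g_0^\top]\preceq KI$. The gain matrix of $\hat\beta$, averaged over $\beta_P$, is
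$$J(\theta)L^\top+LJ(\theta)^\top-\mathbb E[g_0g_0^\top]+\mathbb E[g_0\xi^\top+\xi g_0^\top].$$
The conditional mean of $\xi$ given the data has covariance at most $n^{-2}I$. The last term thus has operator norm at most $\delta=2\sqrt K/n$.

By (10), $\hat\beta_T-g(Z)$ is $(\epsilon+\delta)$-safe, and the gain guaranteed by $\hat\beta$ is at most
$$2\inf_{\|\theta\|_2\le\rho}h(\theta)+\delta,\qquad h(\theta):=\langle J(\theta),M\rangle. \tag{17}$$
Proposition 2 gives
$$\sup_\theta|h(\theta)|\le e^{1/4}\sqrt K\,\|m\|_{4/3}. \tag{18}$$
Letting $n\to\infty$ proves (a). For (b), choose $n$ along the sequence so that $\delta=o(\min(1,\Lambda))$. All estimates below are uniform in the safe model.

**Step 2: two cases.** Put $\omega=\sqrt\eta\,\|p\|_{4/3}$. By (13),
$$\|m\|_{4/3}\le\Lambda\big(\|b\|_2^{3/2}+\omega\big). \tag{19}$$
Passing to subsequences, we may assume that $\omega$ tends to zero or is bounded away from zero.

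Suppose that $\omega\to0$. The inequality $e^{1/4}y^{3/4}\le e^{y/4}$ on $[0,1]$, with (14) and (19), gives $\Phi(\rho)\le\Phi(0)\le(1+o(1))\Phi(\rho)$. Since $G(\epsilon,\rho)\le G(\epsilon,0)$, we may replace $\rho$ by $0$ and redefine the quantities of A.5 accordingly. Call this **case I**.

Otherwise we are in **case II**. Put $n_*=\rho^2/\|p\|_\infty$. From $\|p\|_{4/3}\le\|p\|_\infty^{1/4}\|p\|_1^{3/4}$, (13) and (14), we obtain
$$\omega\le\kappa\,n_*^{3/4},\qquad\omega\le\sqrt\eta\,\rho^2\le\rho. \tag{20}$$
Hence $n_*\to\infty$ and $\rho\to\infty$ in case II.

**Step 3: a joint law for the task difference and the input.** Fix $\lambda\in(0,1)$ and $\ell>0$. Define
$$U=\operatorname{diag}(u),\qquad T=\lambda\operatorname{diag}(t),\qquad A_s=T^{1/2}+sL^\top U .$$
Draw $\zeta\sim\mathcal N(0,I)$ and set $x=U\zeta$. Write $\mu(\theta)=\mathbb E_\theta g$ and $F(s)=\mathbb E[x^\top\mu(A_s\zeta)]$. Both $\|\mu\|_2$ and $\|J\|_\infty$ are bounded by $\sqrt K$. Therefore
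$$|F(s)|\le\sqrt K,\qquad F'(s)=\mathbb E[x^\top J(A_s\zeta)L^\top x].$$
By the mean value theorem, some $s\in[-\ell,\ell]$ has $F'(s)\le\sqrt K/\ell$. Fix this $s$ and write $A=A_s$.

By (10), safety says that $\mathbb E_\theta(x^\top g)^2\le(\epsilon+\delta)\|x\|_2^2+2x^\top J(\theta)L^\top x$ for all $x$ and $\theta$. Average this with $\theta=A\zeta$ and $x=U\zeta$. The marginal density $f_1$ of $Z$ is centered Gaussian with covariance $V=I+AA^\top$, and $\mathbb E[x\mid Z]=\bar x(Z):=UA^\top V^{-1}Z$. Jensen's inequality gives
$$\int(\bar x^\top g)^2f_1\le\epsilon+\delta+2\sqrt K/\ell. \tag{21}$$

**Step 4: change of measure.** Let $T_0=\lambda\operatorname{diag}(p)$. Put $\tilde A=0$ in case I and $\tilde A=T_0^{1/2}+sL^\top U$ in case II. If $\theta=\tilde A\zeta$, the marginal density $f_0$ of $Z$ is centered Gaussian with covariance $V_0=I+\tilde A\tilde A^\top$.

Let $E=V-V_0$. In case II,
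$$E=\lambda B+s(T^{1/2}-T_0^{1/2})UL+sL^\top U(T^{1/2}-T_0^{1/2}).$$
In case I, $T_0=0$ and there is the further term $s^2L^\top U^2L$. Since $\sqrt{t_i}-\sqrt{p_i}\le\sqrt\eta$, in both cases
$$\|E-\lambda B\|_2\le2\ell\sqrt\eta+\ell^2\|u\|_\infty\to0 .$$
As $V\succeq I$, the eigenvalues $q_i$ of $V^{-1/2}EV^{-1/2}$ satisfy $\max_i|q_i|\to0$ and $\sum_iq_i^2\le\|b\|_2^2+o(1)$. Thus
$$\int f_0^2/f_1=\prod_i(1-q_i^2)^{-1/2}\le e^{\|b\|_2^2/2}+o(1).$$
Cauchy–Schwarz and (21) yield
$$\int\bar x^\top g\,f_0\le e^{\|b\|_2^2/4}\sqrt{\epsilon+2\sqrt K/\ell}+o(1). \tag{22}$$

**Step 5: identifying the left side of (22).** Let $\bar J=\mathbb E\,J(\tilde A\zeta)$. When $\theta=\tilde A\zeta$, we have $\mathbb E[Z-\theta\mid Z]=V_0^{-1}Z$, so $\int g(z)z^\top f_0(z)\,dz=\bar JV_0$. The left side of (22) is therefore $\langle\bar J,UA^\top V^{-1}V_0\rangle$. By (13),
$$UA^\top V^{-1}V_0=\frac{\sqrt\lambda}\Lambda M+sU^2L-UA^\top V^{-1}E .$$
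We have $\|A^\top V^{-1}\|_\infty\le1/2$ and $\|u\|_2=1$. By Hölder's inequality, the Schatten $4/3$-norms of the last two terms sum to at most
$$\ell\|u\|_{8/3}^2+\tfrac12\|u\|_4\|E\|_2\le\big(\ell+\tfrac12\|E\|_2\big)\|u\|_\infty^{1/2}\to0 .$$
Proposition 2 gives $\|\bar J\|_4\le e^{1/4}\sqrt K$, so these terms contribute $o(1)$. With (14) and (22), we obtain
$$\mathbb E\,h(\tilde A\zeta)\le\lambda^{-1/2}\Big(\sqrt{\epsilon+2\sqrt K/\ell}+o(1)\Big)\Phi(\rho). \tag{23}$$

**Step 6: returning to the ball.** In case I, $\tilde A\zeta=0$ lies in the ball $\|\theta\|_2\le\rho$. In case II, $\|\tilde A\zeta\|_2^2$ has mean at most $(\sqrt\lambda\rho+\ell)^2$ and variance at most
$$2\|\tilde A\|_\infty^2\|\tilde A\|_2^2=O\big((\|p\|_\infty+1)\rho^2\big).$$
Since $\lambda<1$ and $\rho\to\infty$, Chebyshev's inequality gives $P:=\mathbb P(\|\tilde A\zeta\|_2>\rho)=O(n_*^{-1}+\rho^{-2})$. By (18)–(20), $P\sup|h|=O\big(P(1+\omega)\Lambda\big)=o(\Lambda)$. In both cases, therefore,
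$$\inf_{\|\theta\|_2\le\rho}h(\theta)\le\mathbb E\,h(\tilde A\zeta)+o(\Lambda).$$
Together with (17) and (23), this gives
$$\limsup\frac{G(\epsilon,\rho)}{\Phi(\rho)}\le2\lambda^{-1/2}\sqrt{\epsilon+2\sqrt K/\ell}.$$
Let $\ell\to\infty$ and $\lambda\uparrow1$. ∎
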